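# Non-Stochastic Control with Losses on the Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a known, partially observed linear system driven by Gaussian noise and bounded adversarial disturbances. The convex losses are charged on the *state*, which is never observed. We show that sublinear regret against linear dynamic controllers is possible if and only if the channel from the adversary to the sensors has no invariant zero on the unit circle.

For stable systems we determine the minimax rate in every nondegenerate case. It is $\Theta(T)$ if there is such a zero. Otherwise it is $\widetilde\Theta(\sqrt T)$ if the process noise reaches every direction that the adversary reaches, and $\Theta(T\log\log T/\log T)$ if it does not. For smooth, strongly convex losses the last two rates become $\exp(O(\log T/\log\log T))$ and $\Theta(T(\log\log T/\log T)^2)$, and a scalar system attains the former. One efficient algorithm gives all the sublinear upper bounds.

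## 1 Introduction

In LQG and $\mathcal H_\infty$ control, the quantity being regulated is usually not the quantity being measured. Simchowitz, Singh and Hazan [SSH20] pose the partially observed non-stochastic control problem with a loss on the state and input. Their theorems concern losses on the *output* and input. In that case the learner can subtract the effect of its own inputs and compute the loss of any alternative controller, which leads to $\sqrt T$ regret for convex losses and polylogarithmic regret for strongly convex ones.

With a loss on the state, the learner cannot compute even its own loss. This paper determines when low regret is still possible, and at what rate. The system is

$$x_{t+1}=Ax_t+Bu_t+Ew_t+N\xi_t,\qquad y_t=Cx_t+Fw_t+\sigma\zeta_t. \tag{1.1}$$

Here $x_t\in\mathbb R^d$, the $\xi_t,\zeta_t$ are independent standard Gaussian vectors, and the $w_t$ are adversarial with $|w_t|\le1$. This is the semi-adversarial model of [SSH20] with Gaussian noise, where $E$ and $F$ specify how the adversary enters.

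Our starting point is that the adversary biases the Kalman filter without changing its error covariance. Three conclusions follow from studying this bias.

1. One rank condition decides whether sublinear regret is possible (Theorem 1). Nonminimum-phase zeros are allowed.
2. If the adversary can move a stable system in a direction free of process noise, regret is almost linear, even for smooth, strongly convex losses (Theorem 2).
3. Any fixed amount of process noise in those directions restores $\widetilde O(\sqrt T)$ regret (Theorem 3).

**Organization.** Section 2 gives the assumptions and the benchmark. Section 3 constructs our estimator, and Section 4 states the algorithm and main results. Sections 5 and 6 prove the upper bounds, and Section 7 proves the lower bounds.

### 1.1 Problem Setting

**Interaction model.** The learner knows the matrices in (1.1), $\sigma$ and $T$. The sequences $w_t$ and $\ell_t$ are fixed before play. In round $t$ the learner sees $y_t$, chooses a square-integrable and possibly random input $u_t$, and is then shown the function $\ell_t$. Its cost is $J_T=\sum_{t\le T}\ell_t(x_t,u_t)$.

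**Policy regret.** For a loss class $\mathcal L$ and the controller class $\Pi$ of Definition 2.3, the minimax regret is

$$\mathcal R_T(\mathcal L)=\inf_{\mathsf{alg}}\ \sup_{w,\ \ell_t\in\mathcal L}\Big[\mathbb EJ_T(\mathsf{alg})-\inf_{\pi\in\Pi}\mathbb EJ_T(\pi)\Big].$$

Thus the comparator is chosen knowing $w$ and the losses, but not the Gaussian noise.

**Loss regimes.** The class $\mathcal L_{\rm cvx}$ consists of the convex functions whose subgradients at $z=(x,u)$ have norm at most $1+|z|$. The class $\mathcal L_{\rm sc}$ consists of its $\alpha$-strongly convex, $1$-smooth members, and $\mathcal L_{\rm quad}$ of the quadratic members of $\mathcal L_{\rm sc}$. Upper bounds hold for every $\alpha>0$. Lower bounds hold for every $\alpha$ below a positive constant that depends on the system.

**Notation.** Throughout,

$$n_T:=\frac{\log T}{\log\log T}.$$

Constants in $\lesssim$, $O$ and $\Theta$ may depend on the system, the benchmark and $\alpha$. The letter $\kappa$ denotes such a constant and may change between lines. The symbol $\widetilde O$ also hides powers of $\log T$, and $T$ is sufficiently large. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

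### 1.2 Contributions

Table 1 lists the rates. A system is *visible* if the adversary's channel has no invariant zero on the unit circle. It is *dithered* if the Kalman error covariance covers the adversary's directions (Definition 2.2).

| System | Convex | Strongly convex and smooth | Quadratic |
|---|---|---|---|
| Not visible | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |
| Visible, not dithered | $\Theta(T/n_T)$ | $\Theta(T/n_T^2)$ | $\widetilde O(1)$ |
| Visible and dithered | $\widetilde\Theta(\sqrt T)$ | $\exp(O(n_T))$ | $\widetilde O(1)$ |

*Table 1: Minimax regret. The lower bounds in the middle row are for stable $A$. All other bounds also cover unstable systems. The entry $\exp(O(n_T))$ is shown to be tight for one scalar system, not for every system in its row.*

For losses on outputs, Simchowitz [S20] showed that the stochastic noise assumed in [SSH20] is unnecessary for fast rates. For losses on the state, it separates $T^{1-o(1)}$ regret from $T^{o(1)}$ regret.

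The upper bounds rest on two tools. The first simulates the hidden state jointly with the observations, using one sample with a signed weight (Lemma 3.1). The second shows that the extra variance of this weight is paid for by the curvature of the loss, even when no curvature is assumed (Lemma 6.1). The lower bounds apply to all learners, including nonlinear ones that could outperform the whole benchmark.

### 1.3 Prior Work

**Non-stochastic control.** The problem originates in [ABHKS19]. The partially observed guarantees of [SSH20, S20, LAHA20, BBDH25] concern losses on outputs. We use the Youla-type parametrization of [SSH20] and the reduction to online learning with memory of [AHM15].

**Unmeasured costs.** Regret-optimal measurement feedback [GH20, HSH23] treats a fixed quadratic state cost and a noncausal benchmark. Its bounds scale with the disturbance energy, so they are linear in $T$ for persistent disturbances. Ye et al. [YZCDH26] prove linear regret for state estimation in an *unknown* stochastic system. They obtain $\sqrt T$ regret by querying additional measurements of the state.

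**Partial monitoring and invariant zeros.** Table 1 is analogous to the classification of finite partial-monitoring games [BFPRS14]. Invariant zeros are known to govern unknown-input observers [H83] and undetectable attacks [PDB13]. Such observers need all zeros inside the unit disc. We need only that none lie on the circle.

**Learning from noisy data.** Cesa-Bianchi, Shalev-Shwartz and Shamir [CSS10] treat analytic losses without dynamics, using several noisy copies of each instance. The scale $1/n_T$ is the minimax error for estimating the mean absolute value of bounded Gaussian means [CL11]. We borrow the methods of polynomial approximation and moment matching from [LNS99, CL11]. Cancelling Gaussian error with imaginary noise is due to Stefanski and Cook [St89, SC95]. Our update is a delayed Online Newton Step [HAK07], used for its second-order regret bound as in [EK16].

## 2 Assumptions and Regret Benchmark

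**Assumption 1.** We have $\sigma>0$. A gain $K$ is fixed with $A_K=A+BK$ stable, and $K=0$ if $A$ is stable. The Riccati equation

$$\Sigma=A\Gamma A^\top+NN^\top,\qquad \Gamma=(I-GC)\Sigma,\qquad G=\Sigma C^\top(C\Sigma C^\top+\sigma^2I)^{-1}$$

has a solution $\Sigma\succeq0$ for which $A_o=A(I-GC)$ is stable. The initial state is $x_1\sim\mathcal N(0,\Sigma)$, independent of the noise.

Such a $\Sigma$ exists if $(A,C)$ is detectable and $(A,N)$ is stabilizable, and in particular if $A$ is stable [AM79]. Run the Kalman filter that ignores the adversary:

$$\eta_t=y_t-C\hat x_t^-,\qquad \hat x_t=\hat x^-_t+G\eta_t,\qquad \hat x^-_{t+1}=A\hat x_t+Bu_t,\qquad \hat x_1^-=0.$$

Put $e_t=x_t-\hat x_t$. Linearity and the usual orthogonality of the innovations give the following.

**Fact 2.1.** The process $(\eta_t,e_t)$ does not depend on the inputs. The $\eta_t$ are independent Gaussians with covariance $C\Sigma C^\top+\sigma^2I$. The error $e_t\sim\mathcal N(\theta_t,\Gamma)$ is independent of $\eta_{1:t}$. The means are $\mathbb E\eta_t=(P*w)_t$ and $\theta_t=(H*w)_t$, for the stable filters

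$$P(z)=F+C(zI-A_o)^{-1}(E-AGF),\qquad H(z)=(zI-A_o)^{-1}(E-AGF)-GP(z).$$

**Assumption 2 (Nondegeneracy).** We have $B\ne0$, $P\not\equiv0$ and $\ker E\cap\ker F=\{0\}$.

So the input does something, and the adversary affects some sensor. The last condition can always be arranged by deleting redundant directions of $w$.

**Definition 2.2.** The system is *visible* if
$$\begin{bmatrix}A-zI&E\\ C&F\end{bmatrix}$$
has full column rank whenever $|z|=1$. It is *dithered* if $\operatorname{range}E\subseteq\operatorname{range}\Sigma$.

Since $\Gamma=\Sigma^{1/2}(I+\sigma^{-2}\Sigma^{1/2}C^\top C\Sigma^{1/2})^{-1}\Sigma^{1/2}$, the matrices $\Gamma$ and $\Sigma$ have the same range $\mathcal X$. By the Riccati equation, $\mathcal X$ is $A$-invariant and contains the ranges of $N$ and $G$. For stable $A$ we have $\Sigma\preceq\sum_jA^jNN^\top (A^j)^\top$, so $\mathcal X$ is exactly the subspace reachable by the process noise.

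**Definition 2.3 (Benchmark).** Fix $R>0$ and $\rho\in(0,1)$. The class $\Pi$ consists of the controllers

$$u_t=K\hat x_t+\sum_{i=0}^{t-1}M^{[i]}\eta_{t-i},\qquad \sum_{i\ge j}\|M^{[i]}\|_{\rm op}\le R\rho^j\quad\text{for all }j\ge0.$$

This is the observer-based Youla form of [SSH20, Appendix C]. Every stabilizing linear dynamic controller has this form for some $R$ and $\rho$. Our results hold for all $R$ and $\rho$. For any learner we write $v_t=u_t-K\hat x_t$, and we call $v\equiv0$ the *nominal controller*.

**Lemma 2.4.** If the system is visible, then $\theta_t=\sum_{i\in\mathbb Z}L^{[i]}(P*w)_{t-i}$ for real matrices $L^{[i]}$ that decay geometrically in $|i|$. If it is also dithered, their ranges lie in $\mathcal X$.

*Proof.* In Definition 2.2, subtract $AG$ times the second block row from the first. This shows that visibility is equivalent to injectivity of $P(z)$ on the unit circle. Therefore
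$$L(z)=H(z)\big(P(1/z)^\top P(z)\big)^{-1}P(1/z)^\top$$
is real rational, has no pole on the circle, and satisfies $LP=H$. Take its Laurent coefficients. In the dithered case, $\mathcal X$ is $A_o$-invariant and contains the range of $E-AGF$. It therefore contains the range of $H(z)$. ∎

## 3 Signed Sampling of the Hidden State

**Counterfactual losses.** Let $h$ be a sufficiently large multiple of $\log T$, so that all geometric tails beyond lag $h$ are at most $T^{-3}$. Define
$$\mathcal M=\Big\{(M^{[i]})_{i=0}^{h-1}:\sum_i\|M^{[i]}\|_{\rm op}\le R\Big\},\qquad \mathcal I=\{3h+1,\dots,T-h\}.$$
The set $\mathcal M$ has Frobenius diameter $O(1)$. For $t\in\mathcal I$, put

$$Y=(\eta_{t-2h},\dots,\eta_{t+h}),\qquad \mathbf LY=\sum_{|i|\le h}L^{[i]}\eta_{t-i},\qquad \theta=\mathbf L\,\mathbb EY.$$

Then $\|\mathbf L\|_{\rm op}\lesssim1$, $|\theta|\lesssim1$ and $|\theta-\theta_t|\lesssim T^{-3}$.

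Suppose that $v=M*\eta$ with $M\in\mathcal M$. Unroll $\hat x_t=A_K\hat x_{t-1}+Bv_{t-1}+G\eta_t$ for $h$ steps and drop the remainder. This approximates $(\hat x_t,u_t)$ by $z_0(Y)+\Phi(Y)M$, where $z_0$ and $\Phi$ are known, linear in $Y$, and of norm $O(|Y|)$. Define

$$z(e,Y;M)=(e,0)+z_0(Y)+\Phi(Y)M,\qquad f_t(M)=\mathbb E\,\ell_t(z(e,Y;M)),$$

where $e\sim\mathcal N(\theta,\Gamma)$ is independent of $Y$. For $M\in\mathcal M$ we have $\|z(e,Y;M)\|_2\lesssim1$. Fix a measurable subgradient selection $\partial\ell_t$ and put

$$\Psi_t(e,Y;M)=\Phi(Y)^\top\partial\ell_t(z(e,Y;M)).$$

Its mean is a subgradient of $f_t$ at $M$.

**The sampler.** The learner cannot draw $e$, because $\theta$ is unknown. Its estimate $\mathbf LY$ has error of constant size, and this error is correlated with $Y$. We remove the correlated part of $Y$, simulate it afresh together with $e$, and estimate the resulting likelihood ratio.

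The sampler has two modes. The *exact* mode requires a dithered system. The *smoothed* mode applies to any visible system. Below, $c_1>0$ is a small constant.

| Mode | $n$ | $\Omega$ | $D$ | $e_0$ | Density $p_1$ | Density $q_1$ |
|---|---|---|---|---|---|---|
| exact | $\lceil3n_T\rceil$ | $1$ | $\Gamma^{1/2}$ | $0$ | $\mathcal N(0,I_d)$ | $\mathcal N(0,2I_d)$ |
| smoothed | $\lceil n_T/4\rceil$ | $c_1n$ | $I/\Omega$ | $\sim\mathcal N(0,\Gamma)$ | $\propto\prod_i(\sin s_i/s_i)^{10}$ | $\propto\prod_i(1+\lvert s_i\rvert)^{-10}$ |

Let $p=p_1\otimes\mathcal N(0,I_d)$ and $q=q_1\otimes\mathcal N(0,2I_d)$. Independently draw $e_0$, two vectors $\gamma_0,\gamma_1\sim\mathcal N(0,I_d)$, and $s=(s^{(1)},s^{(2)})\sim q$. Set

$$\hat\theta=\mathbf LY+\gamma_0,\quad S=\operatorname{Cov}\hat\theta,\quad U=\operatorname{Cov}(Y,\hat\theta)S^{-1},\quad Y^\perp=Y-U\hat\theta.$$

The matrices $S$ and $U$ are known and have norm $O(1)$, and $S\succeq I$. The Gaussian vectors $Y^\perp$ and $\hat\theta\sim\mathcal N(\theta,S)$ are independent. With $D^+$ the pseudoinverse, define the entire function

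$$r_s(\vartheta)=\frac{p\big(s^{(1)}-D^+\vartheta,\ s^{(2)}-S^{-1/2}\vartheta\big)}{q(s)},\qquad\vartheta\in\mathbb C^d.$$

Let $r_{s,n}$ be its Taylor polynomial of degree $n$ at $0$. The *signed sample* is

$$e'=e_0+Ds^{(1)},\qquad Y'=Y^\perp+US^{1/2}s^{(2)},\qquad W=\operatorname{Re}r_{s,n}\big(\hat\theta+\mathrm iS^{1/2}\gamma_1\big).$$

Its target is $(\tilde e,Y)$, where $\tilde e=\theta+e_0+Ds^\circ$ for an independent $s^\circ\sim p_1$. In exact mode, $\tilde e$ has the law of $e$. In smoothed mode, it has the law of $e$ plus independent centered noise of $L^2$ norm $O(1/\Omega)$.

**Lemma 3.1 (Signed sampling).** For every $\Psi$ with $\mathbb E|\Psi(e',Y')|<\infty$,

$$\big|\mathbb E[W\Psi(e',Y')]-\mathbb E\Psi(\tilde e,Y)\big|\le\epsilon_T\,\mathbb E|\Psi(e',Y')|.$$

In exact mode, $\epsilon_T=1/T$ and $\|W\|_m\le\exp(O(n_T))$ for each fixed $m$. In smoothed mode, $\epsilon_T=2^{-n}$ and $\|W\|_4\le T^{1/4}\log T$.

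*Proof.* We have $DD^+\theta=\theta$ in both modes, by Lemma 2.4 in the exact mode. Weighting $q$ by $r_s(\theta)$ therefore gives $e'$ the law of $\tilde e$. It also makes $S^{1/2}s^{(2)}$ an independent copy of $\hat\theta$. Hence

$$\mathbb E[r_s(\theta)\Psi(e',Y')]=\mathbb E\Psi(\tilde e,Y). \tag{3.1}$$

The vector $\hat\theta-\theta+\mathrm iS^{1/2}\gamma_1$ is independent of $(s,e_0,Y^\perp)$. Its law is invariant under multiplication by unit complex numbers, so its monomials of positive degree have mean zero. Consequently
$$\mathbb E[W\mid s,e_0,Y^\perp]=r_{s,n}(\theta).$$

It remains to bound the Taylor series. For real $\lambda$ and complex $a$,

$$|\exp(-(\lambda-a)^2/2)|\le\exp(-\lambda^2/4+|a|^2/2),\qquad \Big|\frac{\sin(\lambda-a)}{\lambda-a}\Big|\le\frac{2\exp(2|a|)}{1+|\lambda|}.$$

Thus $|r_s(\vartheta)|\le\kappa\exp(\kappa|\vartheta|^2+\kappa\Omega|\vartheta|)$ uniformly in $s$, with $\kappa$ independent of $c_1$. Apply Cauchy's estimate on complex lines, at radius $\min\{\sqrt j,j/\Omega\}$. The homogeneous part of degree $j\ge1$ then has modulus at most

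$$\big(\kappa|\vartheta|\max\{j^{-1/2},\Omega/j\}\big)^j. \tag{3.2}$$

Sum (3.2) over $j>n$ at $\vartheta=\theta$. In exact mode the sum is at most $(\kappa/\sqrt n)^n=T^{-3/2+o(1)}$. In smoothed mode it is at most $2^{-n}$ when $c_1$ is small. This proves the bias bound.

Finally, $\big\||\hat\theta+\mathrm iS^{1/2}\gamma_1|^j\big\|_m\le(\kappa\sqrt{mj})^j$. Summing (3.2) over $j\le n$ gives $\|W\|_m\le(\kappa\sqrt m\,\Omega)^n$. In exact mode this is $\exp(O(n_T))$. In smoothed mode, with $m=4$ and $c_1$ small, it is at most $n^n\le T^{1/4}\log T$. ∎

## 4 Algorithmic Description & Main Results

For $t\in\mathcal I$, abbreviate $\Psi(e,Y)=\Psi_t(e,Y;M_t)$, where $M_t$ is the parameter played in round $t$. We use three gradient estimates, each drawn with fresh randomness.

- **(G1)** For quadratic losses, $\Psi$ is a polynomial of degree at most two. The pairs $(e,Y)$ and $(\mathbf LY,Y)$ have equal means and known covariances. So $\mathbb E\Psi(e,Y)-\mathbb E\Psi(\mathbf LY,Y)$ is known. Add it to $\Psi(\mathbf LY,Y)$ to obtain an unbiased $g_t$.
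- **(G2)** Take $g_t=W\Psi(e',Y')$.
- **(G3)** Let $e''$ be an independent copy of $e'$. Take
$$g_t=\Psi(e'',Y)+W\big(\Psi(e',Y')-\Psi(e'',Y')\big),$$
and replace it by $0$ if its norm exceeds $T^{1/4}$.

Set $g_t=0$ for $t\notin\mathcal I$.

> **Algorithm 1.** The parameters are $a_0>0$ and $a_1,a_2\ge0$. Set $V_j=0$ for $j\le1$ and $\eta_j=0$ for $j\le0$. In round $t$:
>
> 1. Update the Kalman filter and set $M_t=V_{t-3h}$.
> 2. Play $u_t=K\hat x_t+\sum_{i<h}M_t^{[i]}\eta_{t-i}$.
> 3. If $j=t-h\ge1$, compute $g_j$ and $Z_j=(a_0+a_1j)I+a_2\sum_{i\le j}g_ig_i^\top$. Let $V_{j+1}$ be the projection of $V_j-Z_j^{-1}g_j$ onto $\mathcal M$ in the norm $|\cdot|_{Z_j}$.

With $\alpha'=\alpha\sigma^2/(2+2\|K\|_{\rm op}^2)$, the tunings are as follows.

| Case | Estimate | $(a_0,a_1,a_2)$ |
|---|---|---|
| (a) quadratic losses | (G1) | $((3h+1)\alpha',\ \alpha',\ 0)$ |
| (b) dithered, strongly convex | (G2), exact | $((3h+1)\alpha',\ \alpha',\ 0)$ |
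| (c) any visible system | (G2), smoothed | $(T^{3/4},\ 0,\ 0)$ |
| (d) dithered, convex | (G3), exact | $(T^{1/2},\ 0,\ T^{-1/2})$ |

The weight $W$ is computed by multiplying $2d$ univariate power series up to degree $n$. Apart from sampling, a round uses $\widetilde O(1)$ arithmetic operations, at most three subgradients of a general loss, and one convex projection.

### 4.1 Main Results

Assumptions 1 and 2 are in force. Algorithm 1 attains every sublinear upper bound below.

**Theorem 1 (When sublinear regret is possible).** If the system is visible, then
$$\mathcal R_T(\mathcal L_{\rm cvx})\lesssim T/n_T,\qquad\mathcal R_T(\mathcal L_{\rm sc})\lesssim T/n_T^2,\qquad\mathcal R_T(\mathcal L_{\rm quad})\le\widetilde O(1).$$
If it is not visible, all three are $\Theta(T)$, even when the losses are announced in advance.

**Theorem 2 (Undithered systems).** If $A$ is stable and the system is visible but not dithered, then
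$$\mathcal R_T(\mathcal L_{\rm cvx})=\Theta\Big(T\,\frac{\log\log T}{\log T}\Big),\qquad \mathcal R_T(\mathcal L_{\rm sc})=\Theta\Big(T\Big(\frac{\log\log T}{\log T}\Big)^2\Big).$$
The lower bounds hold even when the losses are announced in advance.

**Theorem 3 (Dithered systems).** If the system is visible and dithered, then
$$\sqrt T\lesssim\mathcal R_T(\mathcal L_{\rm cvx})\le\widetilde O(\sqrt T),\qquad \mathcal R_T(\mathcal L_{\rm sc})\le\exp(O(n_T)).$$
For the scalar system $x_{t+1}=u_t+w_t+\xi_t$, $y_t=x_t+\zeta_t$, we have $\mathcal R_T(\mathcal L_{\rm sc})=\exp(\Theta(n_T))$.

**Example 4.1 (Unrestricted disturbances).** If the adversary perturbs the state and the sensors separately, as in [SSH20], then $E=[I\ \ 0]$ and $F=[0\ \ I]$. No such system is visible. The restriction to output losses in that model is therefore necessary.

**Example 4.2 (Sensor attacks).** A stable system with $E=0$ and $F=I$ is visible and dithered. Its regret for convex losses is $\widetilde\Theta(\sqrt T)$, although every sensor is corrupted in every round.

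**Example 4.3 (Actuator disturbances).** Take a stable single-input, single-output plant with no zero on the unit circle, and let $E=B$ and $F=0$. With $N=0$, the regret for convex losses is $\Theta(T/n_T)$. With $N=\delta B$ for any fixed $\delta>0$, it is $\widetilde\Theta(\sqrt T)$.

## 5 Analysis for Visible Systems

Write $\mathrm{Mov}=\sum_t\|V_{t+1}-V_t\|_2$.

**Lemma 5.1 (Reduction).** The regret of Algorithm 1 is at most
$$\sup_{M\in\mathcal M}\sum_{t\in\mathcal I}\mathbb E[f_t(M_t)-f_t(M)]+\widetilde O(1+\mathrm{Mov}).$$

*Proof.* Normalize $\ell_t(0)=0$. For the algorithm and every comparator, $|v_t|\le R\max_{j\le T}|\eta_j|$. All fixed moments of states and inputs are therefore $\widetilde O(1)$, and the rounds outside $\mathcal I$ cost $\widetilde O(1)$.

Let $t\in\mathcal I$. By Fact 2.1, $e_t$ is independent of $(\hat x_t,u_t)$. Replacing it by an independent $e\sim\mathcal N(\theta,\Gamma)$ changes the expected loss by $\widetilde O(T^{-3})$. The resulting argument of $\ell_t$ differs from $z(e,Y;M_t)$ by a truncation error of $L^2$ norm $\widetilde O(T^{-3})$, plus
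$$O\big(|Y|\max_{j\le h}|M_{t-j}-M_t|\big).$$
By Cauchy–Schwarz, these differences cost $\widetilde O(1+\mathrm{Mov})$ in total.

The parameter $M_t$ uses only innovations up to time $t-2h-1$. It is thus independent of $(e,Y)$, and $\mathbb E\ell_t(z(e,Y;M_t))=\mathbb Ef_t(M_t)$. The same truncations apply to a comparator, whose first $h$ coefficients form an element of $\mathcal M$. ∎

**Lemma 5.2 (Delayed updates).** Put $Z_t=a_0I$ for $t\le0$, and $Q=\sum_tg_t^\top Z_t^{-1}g_t$. If $Z_t\preceq2Z_{t-3h}$ for all $t$, then for every $M\in\mathcal M$,
$$\sum_t\langle g_t,M_t-M\rangle\le\frac{a_0}2|M|^2+36h^2Q+\sum_t\Big(a_1|M_t-M|^2+a_2\langle g_t,M_t-M\rangle^2\Big).$$

*Proof.* Nonexpansiveness of the projection and telescoping give
$$2\sum_t\langle g_t,V_t-M\rangle\le a_0|M|^2+Q+\sum_t|V_t-M|^2_{Z_t-Z_{t-1}}.$$
Also $|V_{t+1}-V_t|^2_{Z_t}\le g_t^\top Z_t^{-1}g_t$. By the hypothesis and Cauchy–Schwarz, $\sum_t|V_t-M_t|^2_{Z_t}\le2(3h)^2Q$. Now use
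$$2\langle g_t,M_t-V_t\rangle\le g_t^\top Z_t^{-1}g_t+|V_t-M_t|_{Z_t}^2$$
and
$$|V_t-M|^2_{Z_t-Z_{t-1}}\le2|M_t-M|^2_{Z_t-Z_{t-1}}+2|V_t-M_t|^2_{Z_t}.\qquad∎$$

The hypothesis holds in cases (a)–(c) by inspection. In case (d), clipping gives $Z_t-Z_{t-3h}\preceq3hI\preceq a_0I$.

Define $\tilde f_t$ like $f_t$, with $\tilde e$ in place of $e$ in case (c). In the other cases set $\tilde f_t=f_t$. Let $\partial\tilde f_t$ be the corresponding mean of $\Psi_t$, and define the Bregman divergence
$$\mathcal B_t=\tilde f_t(M)-\tilde f_t(M_t)-\langle\partial\tilde f_t(M_t),M-M_t\rangle\ge0.$$
Suppose that $|\mathbb E[g_t\mid M_t]-\partial\tilde f_t(M_t)|\le b_T$ on $\mathcal I$. Lemma 5.2 then gives

$$\begin{aligned}\sum_{t\in\mathcal I}\mathbb E[\tilde f_t(M_t)-\tilde f_t(M)]\le{}&O(a_0+Tb_T+h^2\mathbb EQ)\\&+\sum_{t\in\mathcal I}\mathbb E\big[a_1|M_t-M|^2+a_2\langle g_t,M_t-M\rangle^2-\mathcal B_t\big].\end{aligned} \tag{5.1}$$

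**Cases (a) and (b).** For any parameter $\Delta$, applying $(x,u)\mapsto u-Kx$ to $\Phi(Y)\Delta$ gives $\sum_i\Delta^{[i]}\eta_{t-i}$. This has second moment at least $\sigma^2|\Delta|^2$. Strong convexity of $\ell_t$ therefore gives $\mathcal B_t\ge\alpha'|M_t-M|^2$, so the last sum in (5.1) is nonpositive.

Let $\bar g=\max_t\|g_t\|_2$. Then $\mathbb EQ\lesssim\bar g^2\log T$ and $\mathrm{Mov}\lesssim\bar g\log T$. In case (a), $b_T=0$ and $\bar g=\widetilde O(1)$. In case (b), Lemma 3.1 gives $b_T=\widetilde O(1/T)$ and $\bar g\le\exp(O(n_T))$. By Lemma 5.1, the regrets are $\widetilde O(1)$ and $\exp(O(n_T))$ respectively.

**Case (c).** Here $\|\Psi(e',Y')\|_4=\widetilde O(1)$. Lemma 3.1 gives $\bar g=\widetilde O(T^{1/4})$ and $b_T=\widetilde O(2^{-n})$. Also $\mathbb EQ\le T\bar g^2/a_0$ and $\mathrm{Mov}\le T\bar g/a_0$. The right side of (5.1) and the movement term therefore total at most
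$$\widetilde O(T^{3/4}+T2^{-n})=o(T/n_T^2).$$

Uniformly on $\mathcal M$, we have $|\tilde f_t-f_t|\lesssim1/\Omega$. For smooth losses this improves to $1/\Omega^2$, because the added noise is centered. The regret is thus $O(T/n_T)$ for convex losses and $O(T/n_T^2)$ for smooth ones.

The nominal controller has regret $O(T)$ for every system. This proves all the upper bounds except case (d).

## 6 $\sqrt T$ Regret for Dithered Systems

Gradient descent with (G2) would give regret $\sqrt T\exp(O(n_T))$. To remove the extra factor, we show that a directional derivative of a convex loss depends appreciably on the hidden state only if the loss is curved in that direction.

**Lemma 6.1.** In case (d), uniformly over $t\in\mathcal I$ and $M\in\mathcal M$,
$$\mathbb E[\langle g_t,M_t-M\rangle^2\mid M_t]\le\widetilde O(1)+T^{o(1)}\mathcal B_t^{1/12}.$$

*Proof.* Condition on $M_t$. Clipping only decreases the left side, so we ignore it. Write $e=\theta+\Gamma^{1/2}\gamma$ with $\gamma$ standard Gaussian, and set
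$$\phi_0(\gamma)=\ell_t(z(e,Y;M_t)),\qquad\phi_1(\gamma)=\ell_t(z(e,Y;M)),\qquad\chi(e,Y)=\langle\Psi(e,Y),M-M_t\rangle.$$
Then $\beta:=\phi_1-\phi_0-\chi\ge0$ and $\mathbb E\beta=\mathcal B_t\lesssim1$.

*Step 1: $\chi$ depends little on $e$.* Let $\mathbf 1_i$ be a coordinate vector and let $|\tau|\le1$. For almost every $\gamma$, the subgradient inequality at $z(e,Y;M_t)$ gives
$$\phi_1(\gamma+\tau\mathbf 1_i)\ge\phi_0(\gamma)+\chi+\tau\partial_i\phi_0(\gamma).$$
Equivalently,
$$\tau\,\partial_i(\phi_0-\phi_1)\le\beta+\big[\phi_1(\gamma+\tau\mathbf 1_i)-\phi_1(\gamma)-\tau\partial_i\phi_1(\gamma)\big].$$

The bracket is nonnegative. Its mean is $O(\tau^2)$, because Gaussian integration by parts gives
$$\frac{d^2}{d\tau^2}\mathbb E\phi_1(\gamma+\tau\mathbf 1_i)=\mathbb E[\gamma_i\,\partial_i\phi_1(\gamma+\tau\mathbf 1_i)]=O(1).$$
Using both signs of $\tau$ and optimizing over $|\tau|$, we get $\mathbb E|\nabla(\phi_1-\phi_0)|\lesssim\sqrt{\mathcal B_t}$.

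The Gaussian $L^1$ Poincaré inequality [P86] states that $\mathbb E|\phi-\mathbb E\phi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\phi|$ for locally Lipschitz $\phi$. Apply it conditionally on $Y$, and put $m(Y)=\mathbb E[\phi_1-\phi_0\mid Y]$. Since $\chi=\phi_1-\phi_0-\beta$,
$$\mathbb E|\chi(e,Y)-m(Y)|\lesssim\sqrt{\mathcal B_t}. \tag{6.1}$$

*Step 2: transfer to the signed sample.* Let $X=|\chi(e',Y')-m(Y')|$. Since $|m(Y)|\lesssim(1+|Y|)^2$, all fixed moments of $X$ are $\widetilde O(1)$. By (3.1) and (6.1), $\mathbb E[r_s(\theta)X]\lesssim\sqrt{\mathcal B_t}$. Moreover,
$$\mathbb E\,r_s(\theta)^{-1/2}\lesssim\int\exp\big(-\tfrac38|s|^2+\tfrac14(|s|+\kappa)^2\big)\,ds\lesssim1.$$
Hölder's inequality gives
$$\mathbb EX^{1/3}\le(\mathbb E\,r_s(\theta)X)^{1/3}\,(\mathbb E\,r_s(\theta)^{-1/2})^{2/3}\lesssim\mathcal B_t^{1/6}.$$
By Cauchy–Schwarz and Lemma 3.1,
$$\mathbb E[W^2X^2]\le(\mathbb EX^{1/3})^{1/2}(\mathbb E\,W^4X^{11/3})^{1/2}\le T^{o(1)}\mathcal B_t^{1/12}.$$

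The pair $(e'',Y')$ has the same law as $(e',Y')$, so the same bound holds with $e''$ in place of $e'$. Finally,
$$\langle g_t,M-M_t\rangle=\chi(e'',Y)+W\big(\chi(e',Y')-m(Y')\big)-W\big(\chi(e'',Y')-m(Y')\big),$$
and the first term has second moment $\widetilde O(1)$. ∎

**Case (d).** Before clipping, $g_t$ has bias $\widetilde O(1/T)$. This follows from Lemma 3.1 applied, conditionally on $e''$, to $\Psi(e,Y)-\Psi(e'',Y)$. The sixth moment of the unclipped estimate is $T^{o(1)}$, so clipping adds bias at most $T^{-5/4+o(1)}$. Hence $b_T=\widetilde O(1/T)$.

Since $a_2g_t^\top Z_t^{-1}g_t\le\log\det Z_t-\log\det Z_{t-1}$ and $\mathcal M$ has dimension $O(h)$, we have $Q=\widetilde O(\sqrt T)$. Therefore $\sum_t|V_{t+1}-V_t|^2\le Q/a_0=\widetilde O(1)$, which gives $\mathrm{Mov}=\widetilde O(\sqrt T)$.

For $\lambda,\mathcal B\ge0$ we have $\lambda\mathcal B^{1/12}-\mathcal B\le\lambda^{12/11}$. By Lemma 6.1, each term of the last sum in (5.1) is at most
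$$\widetilde O(T^{-1/2})+\big(T^{-1/2+o(1)}\big)^{12/11}=\widetilde O(T^{-1/2}).$$
Lemma 5.1 now gives regret $\widetilde O(\sqrt T)$. ∎

## 7 Regret Lower Bounds

In each construction we draw the instance at random and bound the average regret from below.

### 7.1 Preliminaries

**Two standard inequalities.** Let $\varphi\ge0$ be even and convex, so that $\varphi(c-s)+\varphi(-c-s)\ge2\varphi(c)$. Integrate this against the minimum of two laws $\mathbb P_\pm$. For any statistic $s$, we obtain Le Cam's bound
$$\tfrac12\mathbb E_+\varphi(c-s)+\tfrac12\mathbb E_-\varphi(-c-s)\ge\varphi(c)\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big). \tag{7.1}$$

Next, let $|\vartheta|\le1$ and $\mathbb E\vartheta=0$. Let $\mathbb P_\pm$ be the law of at most $T$ independent copies of $\pm\vartheta+\mathcal N(0,\sigma_0^2)$. Then
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le T\exp\Big(\frac1{2\sigma_0^2}\Big)\sum_{j\ge1}\frac{(\mathbb E\vartheta^j-\mathbb E(-\vartheta)^j)^2}{\sigma_0^{2j}\,j!}. \tag{7.2}$$
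Indeed, by Jensen's inequality each mixture density is at least $\exp(-1/(2\sigma_0^2))$ times the density of $\mathcal N(0,\sigma_0^2)$. The Hermite expansion then bounds the one-sample $\chi^2$ divergence, as in [CL11, proof of Theorem 3]. Pinsker's inequality gives (7.2).

**A carrier signal.** Comparators have no constant term, so we supply a known signal that they can amplify. For a large prime $n_0>d+2$, the point $z_1=\exp(2\pi\mathrm i/n_0)$ has $P(z_1)\ne0$. Choose a real vector $\psi$ and a complex vector $\nu_1$ with $|\nu_1|\le1/2$ and $\psi^\top P(z_1)\nu_1=1$. Let $w^c_t=\operatorname{Re}(z_1^t\nu_1)$, and choose $b$ with $Bb\ne0$. Up to a geometrically decaying error,
$$\bar v_t:=b\,\psi^\top(P*w^c)_t=b\cos(2\pi t/n_0).$$

Let $\pi_\gamma$ be the controller $v_t=\gamma b\psi^\top\eta_t$. It lies in $\Pi$ for small real $\gamma$. The adversary plays $w=w^c+w^{\rm hid}$, where $|w^{\rm hid}_t|\le1/2$ and $w^{\rm hid}$ is independent of the Gaussian noise. Put $\theta^{\rm hid}=H*w^{\rm hid}$.

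**A telescoping loss.** We need a strongly convex loss on which no learner can profit from the Gaussian noise. Let $(x^c_t,u^c_t)$ be the noise-free trajectory of the nominal controller under $w^c$. Write $\tilde x=x-x^c_t$ and $\tilde u=u-u_t^c$, and define
$$\ell^\circ_t(x,u)=|\tilde x|^2_{X_t}-|A\tilde x+B\tilde u|^2_{X_{t+1}}+|\tilde u-K\tilde x|^2_{R_t},\qquad X_{T+1}=0.$$

Let $X$ solve $X-A_K^\top XA_K=I$, and let $r$ be a large constant. For $t\le T$, take symmetric $X_t$ and $R_t$ within a small constant of $X$ and $rI$. In the coordinates $(\tilde x,\tilde u-K\tilde x)$, the first diagonal block is at least $I/2$. For large $r$, a Schur complement shows that $\ell_t^\circ$ is uniformly strongly convex. A constant multiple of it lies in $\mathcal L_{\rm quad}$ for small $\alpha$.

Let $x^v$ denote the response to $v$, so that $x_1^v=0$ and $x^v_{t+1}=A_Kx^v_t+Bv_t$.

**Lemma 7.1.** Under the losses $\ell_t^\circ$, the expected cost of any learner minus that of the nominal controller is
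$$\mathbb E\sum_t\Big[|v_t|^2_{R_t}+2(x^v_{t+1})^\top X_{t+1}Ew_t^{\rm hid}-2v_t^\top R_tK\theta^{\rm hid}_t\Big]=\mathbb E\sum_t\big[|v_t|_{R_t}^2-2\lambda_t^\top v_t\big].$$
Here $\lambda$ is a linear function of $w^{\rm hid}$ with $\sum_t|\lambda_t|^2\lesssim\sum_t|w_t^{\rm hid}|^2$.

*Proof.* We have $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+Ew^{\rm hid}_t+N\xi_t$. So the first two terms of $\ell_t^\circ$ telescope to
$$2\sum_t(A\tilde x_t+B\tilde u_t)^\top X_{t+1}(Ew_t^{\rm hid}+N\xi_t),$$
plus terms that do not depend on the learner. The learner changes $A\tilde x_t+B\tilde u_t$ by $x_{t+1}^v$, which is independent of $\xi_t$.

Also, $\tilde u_t-K\tilde x_t=v_t-K\theta_t^{\rm hid}-K(e_t-\theta_t)$. The last term is centered and independent of $(v_t,w^{\rm hid})$. This gives the first expression. The second follows by collecting the coefficient of $v_t$, since all filters involved are stable. ∎

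### 7.2 Linear Regret without Visibility (Theorem 1)

Let $(x_0,\nu_0)$ be a null vector of the matrix in Definition 2.2 at a point $z_0$ of the unit circle. Take it real if $z_0=\pm1$. The row operation in Lemma 2.4 gives $P(z_0)\nu_0=0$ and $H(z_0)\nu_0=x_0$, so we may normalize $|\nu_0|=1$.

At least one of $E\nu_0$ and $Kx_0$ is nonzero. Otherwise $A_Kx_0=z_0x_0$, which forces $x_0=0$ and then $F\nu_0=0$, contrary to Assumption 2.

Choose $n_0$ so that $z_1^2\ne z_0^{\pm2}$. For a uniform sign $\varepsilon$, set
$$w_t^{\rm hid}=\varepsilon\frac t{2T}\operatorname{Re}(z_0^t\nu_0).$$
The coefficients of $P$ and $H$ decay geometrically, so
$$(P*w^{\rm hid})_t=O(1/T),\qquad\theta_t^{\rm hid}=\varepsilon\frac t{2T}\operatorname{Re}(z_0^tx_0)+O(1/T).$$
The two laws of the innovations are thus within $O(T^{-1/2})$ in total variation.

Let $d_t=Ew_t^{\rm hid}$, $d_t'=-K\theta_t^{\rm hid}$ and $\lambda_t$ denote the values at $\varepsilon=1$. Let $\bar x_t=x_{t+1}^{\bar v}$. For a small constant $\delta$, choose
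$$X_{t+1}=X+\delta(\bar x_td_t^\top+d_t\bar x_t^\top)\quad(t<T),\qquad R_t=rI+\delta(\bar v_td_t'^\top+d'_t\bar v_t^\top),$$
and $X_1=X$. These losses do not depend on $\varepsilon$. The quantity $-\sum_t\lambda_t^\top\bar v_t$ is affine in $\delta$, with slope at least
$$\sum_{t<T}\big(|\bar x_t|^2|d_t|^2+|\bar v_t|^2|d_t'|^2\big)\gtrsim T.$$
For the last bound, note that $\bar x_t$ and $\bar v_t$ are asymptotically nonzero sinusoids at $z_1$. At least one of $d_t,d_t'$ is a nonzero ramped sinusoid at $z_0$, up to $O(1/T)$. The oscillating cross terms average out by the choice of $n_0$. Hence $|\sum_t\lambda_t^\top\bar v_t|\gtrsim T$ for one sign of $\delta$.

By Lemma 7.1, for the right sign of $\gamma$, the excess cost of $\pi_{\varepsilon\gamma}$ over the nominal controller is at most $\kappa\gamma^2T-|\gamma|T/\kappa+O(1)$. For a small constant $|\gamma|$, this is a negative multiple of $T$.

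Now apply (7.1) with $\varphi=|\cdot|^2_{R_t}$ and $c=R_t^{-1}\lambda_t$. Every learner has average excess cost at least
$$-O(T^{-1/2})\sum_t|\lambda_t|^2\ge-O(\sqrt T).$$
The regret is therefore $\gtrsim T$. ∎

### 7.3 Undithered Systems (Theorem 2)

We need a small random variable whose sign is biased, but whose law is almost symmetric after Gaussian noise is added.

**Lemma 7.2.** For large $n$ and $\tau=\sin(\pi/(6n))$, there is a random variable $\vartheta$ with
$$\tau\le|\vartheta|\le1,\qquad\mathbb E\vartheta^2\lesssim\tau^2,\qquad\mathbb E\operatorname{sign}\vartheta\gtrsim1,\qquad\mathbb E\vartheta^j=0\ \text{ for odd }j\le n.$$

*Proof.* For $i\equiv1\pmod4$ with $|i|<6n$, put $\omega_i=i\pi/(6n)$. Let $\vartheta=\sin\omega_i$ with probability proportional to
$$\mu_{|i|}=\Big(\frac{\sin(n\omega_i/2)}{n\sin(\omega_i/2)}\Big)^4\le\min\{1,(6/i)^4\}.$$

The $3n$ angles are equally spaced, so they integrate trigonometric polynomials of degree below $3n$ exactly. The weight is an even trigonometric polynomial of degree $2n-2$. The odd moments up to order $n$ therefore vanish.

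The weights decrease for $|i|\le12$. As $n\to\infty$, $\mu_1\to0.955\ldots$ and $\mu_3\to0.657\ldots$. Also, the sum of $(6/i)^4$ over odd $i\ge13$ is at most $\frac12\int_{12}^\infty(6/x)^4dx=1/8$. Hence
$$\sum_i\operatorname{sign}(i)\mu_{|i|}\ge\mu_1-\mu_3-\tfrac18>0.1.$$
The total weight is $\Theta(1)$, and $\sum_i\mu_{|i|}\omega_i^2\lesssim n^{-2}$. Finally, $|\sin\omega_i|\ge\tau$ because $1\le|i|\le6n-1$. ∎

**Construction.** Here $K=0$, so $v=u$. Since the system is not dithered, there is $a\perp\mathcal X$ with $a^\top E\neq0$. The Gaussian part of the uncontrolled state stays in $\mathcal X$, so $a^\top$ annihilates it.

Write the characteristic polynomial of $A$ as $\sum_{i=0}^dc_iz^{d-i}$, with $c_0=1$. Rescale $a$ and choose $\nu$ so that $a^\top E\nu=1$ and $|c_i\nu|\le1/2$ for all $i$. Take $n=\lceil3n_T\rceil$, independent copies $\vartheta_j$ of the variable in Lemma 7.2, and a uniform sign $\varepsilon$. For the times $t_j=jn_0\le T-n_0$, set
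$$w^{\rm hid}_{t_j-1+i}=\varepsilon\vartheta_jc_i\nu\qquad(0\le i\le d),$$
and set $w^{\rm hid}=0$ elsewhere.

By Cayley–Hamilton, pulse $j$ affects the state and output only during $[t_j-1,t_j+d-1]$. These intervals are disjoint. Even if the learner is told $x_1$ and $\xi$, its data therefore reduce to independent observations $\varepsilon\vartheta_j+\mathcal N(0,\sigma_0^2)$, for a constant $\sigma_0\in(0,\infty]$. By (7.2), the two laws of any subset of these observations are at total variation distance $o(1)$.

Let $\varphi$ be the Huber function, equal to $s^2/2$ for $|s|\le\tau$ and to $\tau|s|-\tau^2/2$ otherwise. At time $t_j$ charge
$$\varphi(a^\top\tilde x-\kappa_0b^\top u)=\varphi(\varepsilon\vartheta_j-s_j),\qquad s_j=\kappa_0b^\top v_{t_j}-a^\top x^v_{t_j},$$
where $\kappa_0$ is a large constant. At other times charge nothing. Note that $s_j$ is a statistic of the learner's data.

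**The learner.** Condition on $\vartheta_j=c$. The data laws for the two signs are then within $O(|c|)+o(1)$ in total variation. Since $\varphi(c)\le\tau|c|$, (7.1) gives
$$\mathbb E\varphi(\varepsilon\vartheta_j-s_j)\ge\mathbb E\varphi(\vartheta)-O(\tau\,\mathbb E\vartheta^2)-o(\tau\,\mathbb E|\vartheta|)=\mathbb E\varphi(\vartheta)-o(\tau^2).$$

**The comparator.** Under $\pi_{\varepsilon\gamma}$ with $\gamma>0$, the ratio $s_j/(\varepsilon\gamma)$ is a sum of three terms:

- a bounded deterministic term from the carrier, which is at least $1$ for all but $O(1)$ indices $j$ when $\kappa_0$ is large;
- a term from the pulses, of $L^2$ norm $O(\tau)$;
- a centered Gaussian of bounded variance, independent of the pulses.

The function $\varphi$ is $1$-smooth, and $\varphi'(\vartheta)=\tau\operatorname{sign}\vartheta$. For all but $O(1)$ indices,
$$\mathbb E\varphi(\varepsilon\vartheta_j-s_j)\le\mathbb E\varphi(\vartheta)-\gamma\tau/\kappa+\kappa\gamma^2.$$
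Taking $\gamma$ to be a small multiple of $\tau$ gives regret $\gtrsim\tau^2T$.

**Conclusion.** The function $\varphi/\tau$ is $1$-Lipschitz. Rescaling the losses therefore gives $\mathcal R_T(\mathcal L_{\rm cvx})\gtrsim\tau T\asymp T/n_T$.

For $\mathcal L_{\rm sc}$, keep $\varphi$ and add $\delta\ell^\circ_t$ in every round, with $X_t=X$ and $R_t=rI$. We have $\mathbb E\sum_t|\lambda_t|^2\lesssim\tau^2T$. By Lemma 7.1, relative to the nominal controller, the added loss saves any learner at most $O(\delta\tau^2T)$. It costs $\pi_{\varepsilon\gamma}$ at most $O(\delta\tau^2T)$. For a small constant $\delta$, the regret remains $\gtrsim\tau^2T\asymp T/n_T^2$. A constant rescaling places the losses in $\mathcal L_{\rm sc}$. ∎

### 7.4 Dithered Systems (Theorem 3)

**Convex losses.** Take $w=w^c$. Let $\ell_t$ be a constant multiple of $\varepsilon_tb^\top(u-Kx)$, with independent uniform signs $\varepsilon_t$. The excess cost over the nominal controller is proportional to $\sum_t\varepsilon_tb^\top v_t$, which has mean zero for every learner. The better of $\pi_{\pm\gamma}$ gains a constant multiple of $|\sum_t\varepsilon_tb^\top\bar v_t|$. By Khintchine's inequality, its mean is $\gtrsim\sqrt T$.

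**The scalar system.** This system is visible and dithered, and $\eta_{t+1}=w_t+\xi_t+\zeta_{t+1}$. Let $k\ge3$ be an odd integer within $1$ of $n_T/2$. Draw signs $r_1,\dots,r_k$ with density $1+\varrho\prod_ir_i$ relative to the uniform law, where $\varrho\in(0,1]$. Put $\vartheta=\sum_ir_i/(2k)$. Then $|\vartheta|\le1/2$ and $\mathbb E\vartheta=0$. The adversary plays $w_t=\frac12+\varepsilon\vartheta_t$, with independent copies $\vartheta_t$ and a uniform sign $\varepsilon$.

Writing a $k$-fold difference as an integral gives, for smooth $f$,
$$\mathbb Ef(\vartheta)-\mathbb Ef(-\vartheta)=2\varrho(2k)^{-k}\,\mathbb Ef^{(k)}(\upsilon),$$
where $\upsilon$ is a sum of $k$ independent uniform variables on $[-\frac1{2k},\frac1{2k}]$. Insert this into (7.2) with $\sigma_0^2=2$, and use $\binom{k+i}i\le(3/2)^k3^i$. We obtain
$$\mathrm{TV}^2\lesssim T\varrho^2(2k)^{-2k}\sum_{i\ge0}\frac{(k+i)!}{(i!)^2\,4^i\,2^{k+i}}\lesssim T\varrho^2\Delta_k,\qquad\Delta_k:=(2k)^{-2k}k!\,(3/4)^k.$$
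Since $\Delta_k=T^{-1/2+o(1)}$, we may take $\varrho^2$ to be a small multiple of $1/(T\Delta_k)$. This makes $\mathrm{TV}\le1/64$.

Use the fixed loss
$$\ell(x,u)=\varphi(x-\tfrac12)+\frac{u^2}4,\qquad\varphi(s)=\frac{s^2}4-\frac{\cos(\sqrt k\,s)}{4k}.$$
It lies in $\mathcal L_{\rm sc}$ with $\alpha=1/4$. For $t<T$, the input $u_t=u$ has expected cost $\mathcal F_\varepsilon(u)=\mathbb E\varphi(u+\varepsilon\vartheta+\xi)+u^2/4$. We have $3/4\le\mathcal F_\varepsilon''\le5/4$ and $\mathcal F_\varepsilon'(0)=\varepsilon\delta$, where
$$|\delta|=\frac{\exp(-k/2)}{4\sqrt k}\,\big|\mathbb E\sin(\sqrt k\,\vartheta)\big|=\frac{\varrho\exp(-k/2)}{4\sqrt k}\sin^k\frac1{2\sqrt k}.$$
Stirling's formula gives $T\delta^2\gtrsim(4/3)^kk^{-3/2}$.

Now $\mathcal F_\varepsilon(u)-\mathcal F_\varepsilon(0)\ge(u/2+\varepsilon\delta)^2-\delta^2$. By (7.1), a learner gains at most $\delta^2/64$ per round over $u\equiv0$.

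The controller $u_t=-\varepsilon\delta\eta_t/8$ lies in $\Pi$, since $\delta\to0$. For $t\ge2$, we have $\mathbb E\eta_t=1/2$ and $\mathbb E\eta_t^2\le5/2$. In each round $2\le t<T$, this controller therefore gains at least
$$\frac{\delta^2}{16}-\frac58\cdot\frac52\cdot\frac{\delta^2}{64}\ge\frac{\delta^2}{32}.$$
The regret is at least $(T/64-O(1))\delta^2\ge\exp(n_T/\kappa)$. ∎

## 8 Concluding Remarks

For a stable system with convex losses on its hidden state, two linear-algebraic tests determine the minimax rate. A rank condition on the unit circle decides whether learning is possible. A subspace inclusion then decides whether the regret is about $\sqrt T$ or about $T\log\log T/\log T$.

The results are asymptotic in $T$. We have not bounded their dependence on the system, and the horizon at which the rates take effect may be very large. The estimator also relies on Gaussian noise of known covariance.

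Two parts of the classification remain open. For unstable undithered systems, stabilizing feedback injects its own noise, so the upper bound $T/n_T$ may not be tight. For strongly convex losses, we do not know exactly which dithered systems have polylogarithmic regret and which require $\exp(\Theta(n_T))$.
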